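# The SDC gradient method removes exactly one eigenvalue from its worst-case rate

Claude

*Autonomous unpublished manuscript*

**Abstract** The SDC method for convex quadratic programming repeats a sweep of $h$ Cauchy steps and $m$ steps with a constant Yuan steplength. It was designed to eliminate the eigencomponents of the gradient one after another, and we determine how much of this elimination is guaranteed. Let $\lambda_1>\dots>\lambda_n$, with $n\ge3$, be the distinct eigenvalues of the Hessian, and let $q=(\lambda_2-\lambda_n)/(\lambda_2+\lambda_n)$. We consider the worst R-linear factor per sweep, over all starting points and all Hessians with a given ratio $\lambda_2/\lambda_n$. For $h\ge5m$ it is exactly $q^m$. For all $h\ge2$ and $m\ge1$ it lies between $q^{\min\{h,m\}}$ and $q^{\min\{h,m\}/9}$. Thus $\lambda_1$ can be removed from the convergence bound, while $\lambda_2$ cannot. The lower bound comes from periodic trajectories in three dimensions. Furthermore, if $h>2m$ and $\lambda_1\to\infty$ with the other eigenvalues and a nondegenerate initial gradient fixed, then over any fixed number of sweeps SDC reduces to steepest descent on the remaining eigenvectors.

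**Keywords** gradient methods · Yuan steplength · worst-case convergence rate · quadratic programming.

## 1 Introduction

We study the worst-case speed of a gradient method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}$$

with $A$ symmetric positive definite. A gradient method sets $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$. The Steepest Descent (SD) method takes the Cauchy steplength $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$. If $\lambda_1>\dots>\lambda_n$ are the eigenvalues of $A$ and $\kappa=\lambda_1/\lambda_n$, its worst-case convergence factor is $Q=(\kappa-1)/(\kappa+1)$ [1].

Many faster methods [4,13,14] interleave Cauchy steps with other steps, such as those given by the formula of Yuan [17],

$$\alpha_k^Y=2\left(\sqrt{\left(\frac1{\alpha_{k-1}^{SD}}-\frac1{\alpha_k^{SD}}\right)^2+\frac{4\|g_k\|^2}{(\alpha_{k-1}^{SD}\|g_{k-1}\|)^2}}+\frac1{\alpha_{k-1}^{SD}}+\frac1{\alpha_k^{SD}}\right)^{-1}. \tag{1.2}$$

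The SDC method of De Asmundis, di Serafino, Hager, Toraldo and Zhang [5] works in *sweeps* of $h+m$ iterations, with $h\ge2$ and $m\ge1$. Numbering the iterations of a sweep from zero, it takes

$$\alpha_k=\alpha_k^{SD}\quad(0\le k<h),\qquad \alpha_k=\alpha_h^Y\quad(h\le k<h+m). \tag{1.3}$$

Its monotone variant, SDCM, replaces $\alpha_h^Y$ by $\min\{\alpha_h^Y,2\alpha_k^{SD}\}$.

It is proved in [5] that $\alpha_k^Y\to1/\lambda_1$ along the SD iterates. This suggests that the first sweep nearly removes the gradient component associated with $\lambda_1$, the next sweep the one associated with $\lambda_2$, and so on. The method would then face the condition numbers $\lambda_2/\lambda_n,\lambda_3/\lambda_n,\dots$ in turn. Numerical evidence for this selective elimination is given in [5]. The convergence theorem there, which is based on Dai's Property A [2], states R-linear convergence without a rate.

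The worst-case rates known for related methods depend on $\kappa$. Li and Sun [10] obtained the factor $1-1/\kappa$ for the Barzilai–Borwein (BB) method, and Huang [8] obtained it for a class of steplengths built from Rayleigh quotients. Yang and Yuan [15] showed that the sharp factor of BB is $Q$. Trajectories that converge only linearly have been constructed for BB [9] and for cyclic SD [11]. In the other direction, Gu [6,7] proved superlinear convergence of some cyclic methods from almost every starting point, provided that the steplengths are reused often enough in relation to $n$. Zhou, Gu and Yuan [18] used idealized models to study *spectral rebound*, the return of a suppressed component after long steps. We are not aware of a rate for SDC that reflects the elimination of any eigenvalue, or of a result that limits how many can be eliminated.

In this paper we provide both. Let $F$ be the map that sends the gradient at the start of a sweep to the gradient at its end. Following [16], we measure the worst-case rate by

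$$\rho(A)=\lim_{J\to\infty}\Big(\max_{\|g\|=1}\|F^J(g)\|\Big)^{1/J}. \tag{1.4}$$

This is the infimum of the numbers $\gamma>0$ for which some constant $C=C(A,h,m,\gamma)$ gives $\|g_{J(h+m)}\|\le C\gamma^J\|g_0\|$ for all $x_0$ and $J$. Define

$$K=\frac{\lambda_2}{\lambda_n},\qquad q=\frac{K-1}{K+1},$$

$$\nu_-=\max\Big\{\frac12,\ \min\Big\{m,\Big\lfloor \frac h5\Big\rfloor\Big\}\Big\},\qquad 
\nu_+=\begin{cases}\min\{m,h/2\}&\text{if }h\ge m,\\ h&\text{if }h<m.\end{cases}$$

We prove that, for every $n\ge3$ and $K>1$,

$$q^{\nu_+}\ \le\ \sup\{\rho(A):\lambda_2/\lambda_n=K\}\ \le\ q^{\nu_-}. \tag{1.5}$$

Both exponents lie between $\min\{h,m\}/9$ and $\min\{h,m\}$, and both equal $m$ when $h\ge5m$. In that range, a sweep is worth exactly $m$ SD iterations on the problem with $\lambda_1$ deleted, in the worst case. The range includes the choices $h\ge20$ and $m=2,4$ favoured by the experiments in [5].

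Section 2 collects the tools we need. In Section 3 we analyse SDC when $\lambda_1$ is large and prove the lower bound in (1.5). Section 4 proves the upper bound. Section 5 discusses the choice of $h$ and $m$, and Section 6 concludes.

We work in exact arithmetic, and the gradient is kept at zero after termination. We write $g_k=\sum_i\mu_i^kd_i$, where $d_1,\dots,d_n$ are orthonormal eigenvectors of $A$, and we use the following assumption throughout.

**Assumption 1** *We have $n\ge3$ and $\lambda_1>\lambda_2>\dots>\lambda_n>0$.*

No generality is lost. Components belonging to the same eigenvalue can be merged, and SDC terminates finitely when there are at most two distinct eigenvalues.

## 2 Preliminary results

We first map $[\lambda_n,\lambda_2]$ onto $[-1,1]$. Set

$$c=\frac{\lambda_2+\lambda_n}2,\qquad \Delta=\frac{\lambda_2-\lambda_n}2,\qquad T=\frac{A-cI}{\Delta},\qquad \omega=\frac{\lambda_n}{\Delta}=\frac1q-1 .$$

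The eigenvalues of $T$ are $t_1=L>t_2=1>\dots>t_n=-1$, and $L\ge\lambda_1/\lambda_2$. The *node* $\theta_k$ of step $k$ is defined by $1/\alpha_k=c+\Delta\theta_k$. Since $g_{k+1}=(I-\alpha_kA)g_k$,

$$\mu_i^{k+1}=\frac{q(\theta_k-t_i)}{1+q\theta_k}\,\mu_i^k. \tag{2.1}$$

For $g_k\ne0$, let $\delta_k=\min_t\|(T-tI)g_k\|/\|g_k\|$. The next two facts are known; see [18, Appendix B.1] for the first and [1] for the second.

**Lemma 2.1** *Let step $k$ be a Cauchy step with $g_{k+1}\neq0$. Then $1/\alpha_{k+1}^Y$ is the larger Ritz value of $A$ on $\operatorname{span}\{g_k,Ag_k\}$, and $\delta_{k+1}\ge\delta_k$.*

*Proof* The vectors $v=g_k/\|g_k\|$ and $v'=(T-\theta_kI)v/\delta_k=-g_{k+1}/\|g_{k+1}\|$ form an orthonormal basis of that space. In this basis, the projection of $A$ has diagonal entries $1/\alpha_k^{SD}$ and $1/\alpha_{k+1}^{SD}$, and off-diagonal entry $\|g_{k+1}\|/(\alpha_k^{SD}\|g_k\|)$. By (1.2), its larger eigenvalue is $1/\alpha^Y_{k+1}$. Moreover, $\delta_k=v^T(T-tI)v'\le\|(T-tI)v'\|$ for every $t$. □

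Hence a Cauchy node is a Rayleigh quotient of $T$, and a Yuan node is a Ritz value of $T$. All nodes lie in $[-1,L]$. By (2.1), the nodes of SDC depend on $T$ and $g_0$ but not on $q$.

We call $g_k-\mu_1^kd_1$ the *bulk* of the gradient, and denote its norm by $r_k$. When $r_k>0$, let $v_k$ be the normalized bulk and set

$$w_k=\frac{(\mu_1^k)^2}{r_k^2},\qquad a_k=v_k^TTv_k,\qquad \sigma_k=\|(T-a_kI)v_k\|,$$

$$z_k=\theta_k-a_k,\qquad s_k=\|(T-\theta_kI)v_k\| .$$

For every step,

$$\sigma_k^2\le1-a_k^2,\qquad s_k^2=\sigma_k^2+z_k^2,\qquad s_k\le1+|\theta_k|,\qquad w_{k+1}=w_k\frac{(L-\theta_k)^2}{s_k^2}, \tag{2.2}$$

where the last formula requires $s_k>0$. A Cauchy step has $\theta_k=(a_k+w_kL)/(1+w_k)$. If $w_k>0$, this gives

$$z_k=w_k(L-\theta_k)=\frac{(L-a_k)w_k}{1+w_k},\qquad w_kw_{k+1}=\frac{z_k^2}{s_k^2}\le1, \tag{2.3}$$

$$\delta_k^2=\frac{s_k^2+w_k(L-\theta_k)^2}{1+w_k}=\frac{\sigma_k^2}{1+w_k}+z_k(L-a_k-z_k). \tag{2.4}$$

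The map $F$ is homogeneous of degree one. It is also continuous: the steplengths vary continuously until a gradient vanishes, and each later step multiplies the gradient norm by at most $\kappa$. The maxima in (1.4) are submultiplicative, so the limit exists and equals the infimum over $J$.

The following lemma reduces the worst case to a recurrent trajectory. The use of invariant measures and recurrence for this purpose follows the analysis of BB in [15].

**Lemma 2.2** *If $\rho(A)>0$, there are a unit vector $g$ and integers $J_l\to\infty$ such that*

$$\lim_{J\to\infty}\|F^J(g)\|^{1/J}=\rho(A),\qquad \lim_{l\to\infty}\frac{F^{J_l}(g)}{\|F^{J_l}(g)\|}=g .$$

*Proof* On the unit sphere, put $\hat F=F/\|F\|$ wherever $F\ne0$. For each $J$ choose a unit vector $e$ with $\|F^J(e)\|\ge\rho(A)^J$. Let $\pi_J$ be the average of the point masses at $e,\hat F(e),\dots,\hat F^{J-1}(e)$. Then $\int\log\|F\|\,d\pi_J\ge\log\rho(A)$.

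The integrand is upper semicontinuous and bounded above, so this inequality also holds for a weak limit point $\pi$ of $\{\pi_J\}$. In particular, $\pi\{F=0\}=0$, and $\hat F$ is continuous $\pi$-almost everywhere. The image of $\pi_J$ under $\hat F$ differs from $\pi_J$ by at most $2/J$ in total variation. Therefore $\pi$ is invariant under $\hat F$.

By Birkhoff's theorem, $J^{-1}\log\|F^J(g)\|$ converges $\pi$-almost everywhere, and the limit has integral at least $\log\rho(A)$. By (1.4) the limit never exceeds $\log\rho(A)$, so equality holds almost everywhere. By Poincaré's theorem, almost every $g$ is also recurrent. □

## 3 Problems with a dominant eigenvalue

In this section $t_2,\dots,t_n$ are fixed and $L\to\infty$. Logarithmic models of the gradient components go back to Dai and Fletcher [3]. Here such a model arises as an exact limit, and we use it to construct true trajectories.

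Consider gradients indexed by a sequence of values $L\to\infty$. We say that they have *profile* $(u,\eta,v)$ if $wL^u\to e^\eta$ and their normalized bulks converge to a unit vector $v$ that is not an eigenvector of $T$. The real number $u$ is the *depth*. We write $a(v)=v^TTv$ and $\sigma(v)=\|(T-a(v)I)v\|>0$.

**Lemma 3.1** *Let a Cauchy step be applied to gradients with profile $(u,\eta,v)$, where $u\ne1$.*

*(i) If $u>1$, its node tends to $a(v)$, and the new profile is*
$$\big(u-2,\ \eta-\log\sigma(v)^2,\ (a(v)I-T)v/\sigma(v)\big).$$

*(ii) If $u<1$, its node tends to $\infty$, and the new profile is $(-u,-\eta,v)$.*

*(iii) If it is the last Cauchy step of a sweep and $u<3$, then the Yuan node $\theta$ tends to $\infty$. Each of the $m$ Yuan steps adds $\big(2(2-u),\ 2(\log\sigma(v)^2-\eta),\ 0\big)$ to the current profile. If $u<2$, then $\theta/L\to1$.*

*Proof* If $u>1$, then $z\to0$ by (2.3). Hence $s\to\sigma(v)$, and (i) follows from (2.1) and (2.2). The new limiting bulk is not an eigenvector, by Lemma 2.1 applied to $v$. If $u<1$, then $z\to\infty$ and $z/s\to1$, so (ii) follows from (2.1) and (2.3).

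For (iii), let $g$ be the gradient to which the last Cauchy step is applied, with associated quantities $w,a,\sigma$. Let $\theta'\le\theta$ be the Ritz values of $T$ on $\operatorname{span}\{g,Tg\}$. Interlacing gives $|\theta'|\le1$. The vector $(T-\theta I)(T-\theta'I)g$ is orthogonal to that space, and hence to $(T-aI)g$. Separating the first component from the bulk in this relation, we get

$$w(L-\theta)(L-\theta')(L-a)=\theta\sigma^2+O(1).$$

Since $wL^3\to\infty$, no subsequence of $\theta$ is bounded. Therefore $\theta\to\infty$ and

$$\frac{L-\theta}{\theta}\sim\frac{\sigma^2}{wL^2}\sim\sigma(v)^2e^{-\eta}L^{u-2}.$$

Each Yuan step has $s\sim\theta$, so (2.1) and (2.2) give the claim. □

We call a Cauchy step *long* in case (i) and *short* in case (ii). A Cauchy step transforms the depth by

$$S(u)=\begin{cases}u-2&\text{if }u>1,\\-u&\text{if }u<1.\end{cases}$$

If the last Cauchy step of a sweep is taken at depth $y<3$, the next sweep starts at depth

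$$Y(y)=S(y)+2m(2-y)=\begin{cases}4m-(2m+1)y&\text{if }y<1,\\(2m-1)(2-y)&\text{if }1<y<3.\end{cases} \tag{3.1}$$

These formulas quantify the rebound of the first component. They imply that, when $h>2m$, it can return in time to capture each new Yuan steplength.

**Theorem 3.1** *Let $h>2m$. Fix $\lambda_2,\dots,\lambda_n$ and the eigenvectors. Fix $g_0$ with $\mu_1^0\ne0$ and with at least two other nonzero components. Let $\{\hat g_k\}$ be the gradients generated by SD from $\hat g_0=g_0-\mu_1^0d_1$. Then, for every fixed $J\ge1$, the SDC method satisfies*

$$\lim_{\lambda_1\to\infty}g_{J(h+m)}=\hat g_{2m(J-1)},\qquad \lim_{\lambda_1\to\infty}\lambda_1\,\alpha^Y_{(J-1)(h+m)+h}=1 .$$

*Proof* The initial depth is $0$, so all Cauchy steps of the first sweep are short and are taken at depth $0$. The second sweep starts at depth $Y(0)=4m$. It makes $2m$ long steps, at depths $4m,4m-2,\dots,2$, and then $h-2m\ge1$ short steps at depth $0$. By induction, every later sweep does the same.

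By (2.1) and Lemma 3.1, a long step acts on the bulk as an SD step in the limit, and every other step acts on it as the identity. At the end of each sweep the depth is $4m$, so $\mu_1\to0$. This proves the first limit. The second follows from Lemma 3.1(iii). □

Theorem 3.1 concerns a fixed number of sweeps. To bound $\rho(A)$ from below we need infinite trajectories on a fixed problem, and we obtain them from periodic sequences of depths.

A *cycle* of period $p$ is a $p$-periodic sequence of numbers $y_j<3$ with $y_{j+1}=S^{h-1}(Y(y_j))$, such that none of the depths $S^i(Y(y_j))$, $0\le i<h$, equals $1$. We denote by $N$ the number of long steps in one period.

**Lemma 3.2** *For all $h\ge2$, $m\ge1$ and $\varepsilon>0$, there is a cycle with $N$ odd and $N/p<\nu_++\varepsilon$.*

*Proof* Three cases are settled by cycles of period one, which can be checked with (3.1).

- If $h<m$ and $h$ is odd, take $y=2-h/m\in(1,2)$. Then $Y(y)=y+2h-2$ and $N=h$.
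- If $h<m$ and $h$ is even, take $y=2+(h-1)/(m-1)\in(2,3)$. Then $Y(y)=-(y+2h-4)$, only the first Cauchy step is short, and $N=h-1$.
- If $(h,m)=(2,1)$, take $y=1/2$. Then $Y(y)=5/2$ and $N=1$.

For the other cases we run the depths backwards. For $0\le\ell\le h-1$, put

$$U_\ell(y)=2\ell+(-1)^{h-1-\ell}y,\qquad V(u)=\frac{4m-u}{2m+1}.$$

If $|y|<1$, a sweep that starts at depth $U_\ell(y)$ makes exactly $\ell$ long steps, avoids depth $1$, and takes its last Cauchy step at depth $y$. The map $V$ inverts the first branch of $Y$, and it sends $[2m-1,6m+1]$ onto $[-1,1]$.

Suppose that $h\ge2m$ and $(h,m)\ne(2,1)$, so that $h\ge m+2$. For $\ell=0,1$ let $\psi_\ell=V\circ U_{m+\ell}$. For $|y|<1$, this map undoes one sweep with $m+\ell$ long steps. Both maps send $(-1,1)$ into itself, and $\psi_1$ sends $[-1,1]$ into $(-1,1)$.

Suppose instead that $m\le h<2m$, so that $m\ge2$. For $\ell=0,1$ let

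$$\psi_\ell(y)=V(y'+2h-2),\qquad y'=2-\frac{U_\ell(y)}{2m-1}.$$

For $|y|<1$ we have $1<y'<7/3$, $Y(y')=U_\ell(y)$, and $2m-1<y'+2h-2<6m+1$. Thus $\psi_\ell$ undoes two sweeps, with $h$ and $\ell$ long steps respectively, and it sends $(-1,1)$ into itself. For $\ell=0$ and $|y|\le1$ we have $5/3\le y'\le7/3$, so $\psi_0$ sends $[-1,1]$ into $(-1,1)$.

In both cases, for every $j\ge1$ the affine map $\psi_0^{2j-1}\circ\psi_1$ sends $[-1,1]$ into $(-1,1)$. Its fixed point generates a cycle. In the first case $(N,p)=(2jm+1,2j)$, and in the second $(N,p)=(2jh+1,4j)$. It remains to take $j$ large. □

We can now prove the lower bound. It applies to every Hessian whose largest eigenvalue is sufficiently isolated.

**Theorem 3.2** *Let $h\ge2$, $m\ge1$, $K_0>1$ and $\varepsilon>0$. There are $L_0$ and $p$, depending only on these four numbers, with the following property. If $\lambda_2/\lambda_n\ge K_0$ and $\lambda_1/\lambda_2\ge L_0$, then SDC has a trajectory whose gradients lie in $\operatorname{span}\{d_1,d_2,d_n\}$ and satisfy*

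$$|\mu_i^{jp(h+m)}|=\tau^{j}|\mu_i^0|\ne0\qquad(i=1,2,n;\ \ j\ge0),$$

*where $\tau^{1/p}\ge q^{\nu_++\varepsilon}$. In particular, $\rho(A)\ge q^{\nu_++\varepsilon}$.*

*Proof* On this invariant subspace, $T=\operatorname{diag}(L,1,-1)$. Take a cycle from Lemma 3.2, and let $u=Y(y_0)$. Up to signs and scaling, which do not affect the steplengths, a gradient with nonzero components is described by

$$\xi=\log|\mu_2/\mu_n|,\qquad \eta=\log(wL^u).$$

Let $G_L=(G_L^1,G_L^2)$ be the map induced on $(\xi,\eta)$ by $p$ sweeps. It does not depend on $q$.

Here $a=\tanh\xi$. By Lemma 3.1, in the limit a long step sends $\xi$ to $\xi+\log\frac{1-a}{1+a}=-\xi$, and all other steps preserve $\xi$. Since $N$ is odd and the depth returns to $u$,

$$G_L(\xi,\eta)\to\big(-\xi,\ D\eta+\Gamma(\xi)\big) \tag{3.2}$$

for a constant $D$ and a continuous function $\Gamma$. Lemma 3.1 applies along every convergent sequence of initial values $(\xi,\eta)$. Hence, on each compact set, $G_L$ is defined and continuous for large $L$, and the convergence is uniform.

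By the same lemma, sweep $j$ contributes to $|D|$ the factor $2m+1$ if $y_j<1$, and $2m-1$ if $y_j>1$. When $m=1$, the inequality $y_j>1$ forces $|y_{j+1}|<1$. Therefore $|D|>1$ in all cases.

Choose $B>\max_{|\xi|\le1}|\Gamma(\xi)|/|1-D|$. On $[-1,1]\times[-B,B]$, the map

$$(\xi,\eta)\mapsto\left(\frac{\xi+G_L^1(\xi,\eta)}2,\ \frac{G_L^2(\xi,\eta)-D\eta}{1-D}\right)$$

converges uniformly to $(0,\Gamma(\xi)/(1-D))$. For large $L$ it sends this rectangle into itself, so Brouwer's theorem gives a fixed point $(\xi_L,\eta_L)$. This point is also fixed by $G_L$, and $\xi_L\to0$.

The corresponding trajectory has periodic steplengths. Over each period, the moduli of all three components are multiplied by the same number. By (2.1) with $i=n$, this number is

$$\tau=\prod_{k=0}^{p(h+m)-1}\frac{q(1+\theta_k)}{1+q\theta_k}=\prod_{k=0}^{p(h+m)-1}\Big(1+\frac{\omega}{1+\theta_k}\Big)^{-1}.$$

Since $\xi_L\to0$ and $\eta_L$ is bounded, the $N$ long nodes tend to $0$ and all other nodes tend to $\infty$.

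The function $t\mapsto\log(1+\omega t)/\log(1+\omega)$ equals $0$ at $t=0$ and $1$ at $t=1$. On $t\ge0$ its Lipschitz constant is $\omega/\log(1+\omega)$, which is bounded for $K\ge K_0$. As $1+\omega=1/q$, we obtain $\tau=q^{N+o(1)}$, uniformly for $K\ge K_0$. The theorem follows from $N/p<\nu_++\varepsilon$ and $L\ge\lambda_1/\lambda_2$. □

## 4 Convergence analysis of the SDC method

We now prove an upper bound that is independent of $\lambda_1$. Since SDC may increase $f$, we measure progress by

$$\Phi_k=|\mu_n^k|^q\,r_k^{1-q}.$$

In the next two lemmas we consider a trajectory on which no eigencomponent ever vanishes. By (2.1),

$$\varphi_k:=\frac{\Phi_{k+1}}{\Phi_k}=\frac{q\,(1+\theta_k)^q\,s_k^{1-q}}{1+q\theta_k}. \tag{4.1}$$

**Lemma 4.1** *The following bounds hold:*

*(i) $\varphi_k\le q\,s_k^{1-q}$ for every step;*

*(ii) $\varphi_k\le q^{1/\max\{1,s_k\}}$ if $\theta_k\ge0$ or if step $k$ is a Cauchy step;*

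*(iii) $\varphi_k\le1$ for every step.*

*Proof* We omit the index $k$. Part (i) follows from $(1+\theta)^q\le1+q\theta$, and it implies (ii) when $s\le1$. A Cauchy step with $\theta<0$ has $0\le z<-a$, so $s\le1$ by (2.2).

It remains to prove (ii) for $\theta\ge0$ and $s>1$. The function $(1+\theta)^q/(1+q\theta)$ decreases on $[0,\infty)$, and $\theta\ge s-1$. Hence

$$\varphi\le\frac{qs}{1+q(s-1)}=\Big(1+\frac\omega s\Big)^{-1}\le(1+\omega)^{-1/s}=q^{1/s}.$$

Part (iii) follows from (ii) if $\theta\ge0$. Otherwise $s\le2$, and (i) gives $\varphi\le qe^{1-q}\le1$. □

The main estimate rests on a dichotomy. If the last Cauchy node of a sweep is close to the mean $a$ of the bulk, then the sweep has already made progress. If it is not, then the Yuan node is accurate, and this forces progress at the start of the next sweep.

**Lemma 4.2** *Let $L\ge11$ and $M=\lceil\nu_-\rceil$. If a sweep starts at iteration $k$, then*

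$$\Phi_{k+M+h+m}\le q^{\nu_-}\,\Phi_{k+M}.$$

*Proof* We may take $k=0$. If $h<5$, then $\nu_-=1/2$ and $M=1$. Otherwise $\nu_-=M\le h/5$. In both cases $M\le\min\{m,h-1\}$.

The steps $M,\dots,M+h+m-1$ therefore include the last Cauchy step of the sweep, its Yuan steps, and the first $M$ Cauchy steps of the next sweep. By Lemma 4.1(iii), it suffices to bound the product of the factors (4.1) over a subset of these steps. We write $z,a,\sigma,w$ for the quantities at iteration $h-1$.

*Case 1: $z\le1.3$.* By (2.2), $s_{h-1}<2$, so $\varphi_{h-1}\le q^{1/2}$. This settles $h<5$. Now let $h\ge5$. By Lemma 2.1, (2.2) and (2.4), every $j\le h-1$ satisfies

$$\delta_j^2\le\delta_{h-1}^2\le1-a^2+z(L-a-z)\le1+zL-\tfrac34z^2<1.3L. \tag{4.2}$$

Suppose that $j\le h-1$ and $w_j\le1$. Then $z_j\le(L-a_j)/2$ by (2.3). If $z_j\ge\sqrt3$, then (2.4) and $L\ge11$ give

$$\delta_j^2\ge\sqrt3\,(L-1)-3>1.3L,$$

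which contradicts (4.2). Hence $z_j<\sqrt3$, so $s_j<2$ and $\varphi_j\le q^{1/2}$.

The steps $M,\dots,5M-1$ are Cauchy steps, and they form $2M$ disjoint consecutive pairs. Since $w_jw_{j+1}\le1$, each pair contains a step whose weight $w$ is at most $1$. The product of the factors is therefore at most $q^M$.

*Case 2: $z>1.3$.* Put $H=L+1$. We first estimate the Yuan node $\theta$. By (2.3), $w=z/(L-a-z)$. Therefore

$$w(L-a)^2\ge z(L-a+z)\ge zH(1-a^2)\ge zH\sigma^2,$$

where the middle inequality holds because $Ha^2-a+0.3>0$. By Lemma 2.1, $\theta$ is at least the Rayleigh quotient of $T$ at $(T-aI)g_{h-1}$. Thus

$$L-\theta\le\frac{H\sigma^2}{w(L-a)^2+\sigma^2}\le\frac1z. \tag{4.3}$$

Each Yuan step has $s\ge\theta-1$. Using $L\ge11$, we obtain

$$\frac{L-\theta}{s}\le\frac1{z(L-1)-1}\le\frac1H.$$

Moreover, $w_h\le1/w\le H/z$. Denote the quantities of the next sweep by primes, with indices starting again from zero. By (2.2) and $M\le m$,

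$$w_0'\le H^{1-2M}/z .$$

Let $P_j=s_0'\cdots s_{j-1}'$, with $P_0=1$, and let $E_j=H^{M-1-j}P_j$. From (2.2) and (2.3) we have $w_j'\le w_0'H^{2j}/P_j^2$ and $z_j'\le Hw_j'$. Hence

$$z\,z_j'\,E_j^2\le1\qquad(0\le j\le M-1). \tag{4.4}$$

Set $P=P_{M-1}=E_{M-1}$. We claim that $P\le e^{1/H}$. To prove this we may assume $P>1$. Since $s_i'\le H$,

$$E_j=P\prod_{i=j}^{M-2}\frac H{s_i'}>1 .$$

Then (4.4) gives $z_j'<1$, and so $s_j'<\sqrt2$. This improves the last bound to $E_j>(H/\sqrt2)^{M-1-j}$, and (4.4) now gives $z_j'<(2/H^2)^{M-1-j}$. Therefore

$$\log P\le\frac12\sum_{j=0}^{M-2}(z_j')^2\le\frac12\sum_{i\ge1}\Big(\frac4{H^4}\Big)^i<\frac1H,$$

which proves the claim.

Let $\zeta$ and $Z$ be the smaller and the larger of $z$ and $z_{M-1}'$. They belong to two distinct Cauchy steps, and $Z>1$. We have

$$P^2(1+\zeta^2)\le e^{2/H}(1+Z^{-2}). \tag{4.5}$$

Indeed, this follows from the claim if $\zeta\le1/Z$. If $1/Z<\zeta\le Z$, then (4.4) gives $P^2\le1/(\zeta Z)$, so the left side is at most $(\zeta+1/\zeta)/Z\le1+Z^{-2}$.

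Apply Lemma 4.1(i) to the first $M-1$ steps of the next sweep and to the step associated with $\zeta$. By (2.2) and (4.5), the product of their factors is at most

$$q^M\big(P\sqrt{1+\zeta^2}\big)^{1-q}\le q^M\exp\Big((1-q)\Big(\frac1H+\frac1{2Z^2}\Big)\Big).$$

Apply Lemma 4.1(ii) to one Yuan step and to the step associated with $Z$. Since $q\le e^{-(1-q)}$ and $\sqrt{1+Z^2}\le2Z^2$, the product of these two factors is at most

$$q^{1/H+1/\sqrt{1+Z^2}}\le\exp\Big(-(1-q)\Big(\frac1H+\frac1{2Z^2}\Big)\Big).$$

The two bounds multiply to $q^M\le q^{\nu_-}$. □

**Theorem 4.1** *Let $h\ge2$ and $m\ge1$. For every $A$ satisfying Assumption 1, the SDC method has*

$$\rho(A)\le\min\{Q^{h+m},\ q^{\nu_-}\}.$$

*Proof* Suppose $\rho(A)>0$, and take as $g_0$ the vector given by Lemma 2.2. A component that vanishes stays zero. By recurrence, the nonzero components of $g_0$ therefore never vanish.

There are at least three of them. A single component is annihilated by a Cauchy step, and with two components the Yuan step annihilates one, by Lemma 2.1. We restrict $A$ to the span of the corresponding eigenvectors. This cannot increase $Q$ or $q$, so we may assume that all components are nonzero. Lemma 2.2 then gives

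$$\lim_{l\to\infty}|\mu_i^{J_l(h+m)}|^{1/J_l}=\rho(A)\qquad(i=1,\dots,n). \tag{4.6}$$

The first bound follows by combining the two extreme components, as is done for BB in [15]. Let $\beta=\lambda_1/(\lambda_1+\lambda_n)$. For $\alpha\in[1/\lambda_1,1/\lambda_n]$, the weighted arithmetic–geometric mean inequality gives

$$(1-\alpha\lambda_n)^\beta(\alpha\lambda_1-1)^{1-\beta}\le\beta(1-\alpha\lambda_n)+(1-\beta)(\alpha\lambda_1-1)=Q .$$

Each step thus multiplies $|\mu_n|^\beta|\mu_1|^{1-\beta}$ by at most $Q$, and (4.6) yields $\rho(A)\le Q^{h+m}$.

For the second bound, suppose first that $L<11$. Then

$$\frac1Q=1+\frac{2\omega}{L+1}\ge1+\frac\omega6\ge q^{-1/6}.$$

Since $h+m\ge6\nu_-$, we get $\rho(A)\le q^{\nu_-}$.

If $L\ge11$, Lemmas 4.1(iii) and 4.2 give

$$|\mu_n^{J(h+m)}|\le\Phi_{J(h+m)}\le q^{\nu_-(J-1)}\Phi_0\qquad(J\ge1),$$

and the bound follows from (4.6). □

**Corollary 4.1** *The bounds (1.5) hold for all $h\ge2$, $m\ge1$, $n\ge3$ and $K>1$. In particular, if $h\ge5m$, then*

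$$\sup\{\rho(A):\lambda_2/\lambda_n=K\}=\left(\frac{K-1}{K+1}\right)^m, \tag{4.7}$$

*and $\rho(A)$ tends to this value as $\lambda_1\to\infty$ with $\lambda_2,\dots,\lambda_n$ fixed.*

*Proof* Combine Theorem 4.1 with Theorem 3.2, where $K_0=K$ and $\varepsilon$ is arbitrarily small. □

**Remark 4.1** Theorem 4.1 also holds for SDCM. Its sweep map is continuous and homogeneous, and its nodes lie in $[-1,L]$. The proof uses the value of the Yuan steplength only in the two-component case and in Case 2 of Lemma 4.2. There it is less than twice the reciprocal of the largest eigenvalue present, by Lemma 2.1 and (4.3), so the safeguard is inactive.

For large $L$ the safeguard is also inactive in Theorem 3.1, and in Theorem 3.2 when $h\ge2m$, because the Yuan nodes then satisfy $\theta/L\to1$. Hence (4.7) holds for SDCM as well. For $h\ge5m$, enforcing monotonicity does not change this worst-case rate.

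## 5 The role of $h$ and $m$

Theorem 4.1 confirms the first stage of selective elimination. Making $\lambda_1$ arbitrarily large drives the worst-case factors of SD and BB to $1$, whereas the factor of SDC stays at most $q^{\nu_-}$.

Theorem 3.2 shows that no fixed pair $(h,m)$ guarantees the second stage. Fix $\lambda_3,\dots,\lambda_n$, and let $\lambda_2\to\infty$ with $\lambda_1/\lambda_2\ge L_0$. The two largest eigenvalues are then well separated from each other and from the rest, and $\lambda_3/\lambda_n$ does not change. Nevertheless, $\rho(A)\to1$.

The bounds also describe the cost of a choice of parameters. Compare the worst-case asymptotic number of iterations per digit for SDC, on problems with $\lambda_2/\lambda_n=K$, with the same number for SD on problems with condition number $K$. By (1.5), their ratio lies between

$$\frac{h+m}{\min\{h,m\}}\qquad\text{and}\qquad\frac{9(h+m)}{\min\{h,m\}},$$

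and it equals $1+h/m$ when $h\ge5m$. For example, it is $6$ for $(h,m)=(20,4)$ and $26$ for $(h,m)=(50,2)$.

It is suggested in [5] that a large value of one parameter can compensate for a small value of the other. For the worst case considered here, the ratio stays bounded if and only if $h$ and $m$ are of the same order. Theorem 3.1 illustrates the reason when $h$ is large. The first component returns after a number of Cauchy steps proportional to $m$, and the remaining Cauchy steps of the sweep have no effect on the bulk in the limit.

## 6 Conclusions

We have shown that the SDC method admits an R-linear factor depending only on $h$, $m$ and $\lambda_2/\lambda_n$, and that $\lambda_2$ cannot be replaced by $\lambda_3$. The best such factor per sweep is $q^m$ when $h\ge5m$. For the other parameter values we have determined its exponent within a factor of nine, and the exact value remains open.

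The upper bound is asymptotic, since we have not estimated the constant in front of the geometric term. The lower bound uses special starting points, and Theorem 3.1 covers general ones only over a fixed number of sweeps. Our results are therefore compatible with the good performance reported in [5], and they leave open the asymptotic rate from a random starting point on a fixed problem.
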